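# ON THE LIMITS OF CONVERGENCE OF STEERED SUCCESSIVE LINEAR-QUADRATIC PROGRAMMING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byrd, Gould, Nocedal, and Waltz [*SIAM J. Optim.*, 16 (2005), pp. 471–489] proved a convergence theorem for successive linear-quadratic programming that allows the penalty parameter to diverge. They left open whether it survives the further conditions imposed on that parameter in their code SLIQUE. It is shown that, under the published steering conditions, the theorem is false within their framework of trust-region updates. In one example, Cauchy steps converge to a non-KKT point of a convex problem with one quadratic constraint. In another, exact second-order steps approach a cycle of two non-KKT points from an open set of starting points. The linear independence constraint qualification holds in both. For bounded iterates, radii, and Hessian approximations, the theorem is recovered under two conditions that couple the trust-region radii. The radius rule of SLIQUE satisfies both, and the examples show that neither can be dropped. Finally, on one fixed regular problem, no choice of bounded radii, bounded Hessian approximations, and steps gives an iteration bound that is uniform over a compact set of starting points.

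## 1. Introduction

This paper asks how far the convergence theory of Byrd, Gould, Nocedal, and Waltz [3] for successive linear-quadratic programming (SLQP) can be extended. We consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\ge 0, \tag{1.1}$$

with constraint violation $v(x)=\|h(x)\|_1+\|\min(g(x),0)\|_1$ and penalty function $\phi_\sigma=f+\sigma v$. An SLQP iteration solves a linear program (LP), which minimizes a model of $\phi_\sigma$ in a box of radius $\Delta^{LP}$. It then reduces a quadratic model in a ball of radius $\Delta$.

The method of [3] raises $\sigma$ only when a certain criticality test fails. Theorem 4.4 of [3] states that if the iterates are bounded and $\sigma_k\to\infty$, then the following holds.

**(C)** *Either $v(x_k)\not\to0$ and some cluster point is an infeasible critical point of $v$, or $v(x_k)\to0$ and some cluster point is a KKT point or violates the Mangasarian–Fromovitz constraint qualification (MFCQ).*

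The code SLIQUE imposes further conditions on $\sigma$, and section 4 of [3] ends by leaving open whether (C) then remains true. The conditions are not listed in [3]. We take them to be the steering rules published for this method in [5, 6]. The characteristic rule requires the LP step to satisfy the linearized constraints whenever this is possible inside the box.

The answer depends on how the two radii are updated.

- Property (C) can fail for updates permitted in [3], even though the linear independence constraint qualification (LICQ) holds at every feasible point. The iterates may converge to a non-KKT point of a convex problem (Theorem 3.3). They may also approach a non-KKT cycle when the steps are exact and the radius rule of SLIQUE is altered only by a lower bound on $\Delta$ after good steps (Theorem 3.5).
- For bounded iterates, radii, and Hessian approximations, (C) holds under two one-sided coupling conditions on the radii (Theorem 4.5). The unaltered rule of SLIQUE satisfies both, while each counterexample satisfies one.
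- This positive result has no uniform quantitative version. On a fixed regular problem, with fixed initial radii, every implementation with bounded radii and Hessian approximations needs more than $N$ iterations from a set of starting points of volume at least $cN^{-4}$ in a fixed cube (Theorem 5.1).

Section 2 states the algorithm, and section 3 constructs the two examples. Section 4 proves convergence for coupled radii and gives a small change to the steering rule that makes coupling unnecessary. The lower bound is proved in section 5, and section 6 collects some remarks.

### 1.1. The source of the difficulty

Consider the LP

$$\underset{\|d\|_\infty\le\Delta^{LP}}{\text{minimize}}\ -d_1+\sigma\max(0,\ \Delta^{LP}+\varepsilon d_1-d_2).$$

The linearized constraint can be satisfied in the box, and its gradient $(-\varepsilon,1)$ is far from zero. Yet an LP solution satisfies it only if $\sigma\ge1/\varepsilon$, because the constraint is nearly parallel to a face of the box. No constraint qualification for (1.1) excludes this.

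One such event makes $\sigma$ large but leaves it finite. The real question is whether the algorithm can recreate the event infinitely often. This requires the LP radius to return repeatedly to the size of the violation.

### 1.2. Existing results

SLQP methods originate with Fletcher and Sainz de la Maza [9]. The fixed-penalty analysis of [3] has been extended to noisy functions by Hansknecht, Kirches, and Manns [10].

The closest convergence result for steering is that of Byrd, López-Calva, and Nocedal [4]. Theirs is a line search method whose auxiliary LP has a radius bounded away from zero, so the event above cannot occur near a regular feasible point. The methods in [1, 15] ask only for a fraction of the attainable gain in linearized feasibility. The complexity bounds of Cartis, Gould, and Toint [7] use a criticality test like that of [3]. To our knowledge, the question raised in [3] has not been settled.

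Other algorithms are known to fail on well-posed problems; see Wächter and Biegler [14] and Leyffer [11]. Those examples concern interior methods and have different causes. Our constructions use the familiar rejection of steps by an exact penalty function near a curved constraint [12].

## 2. A steered SLQP algorithm

We write $\|\cdot\|$ for the Euclidean norm and $v_k=v(x_k)$. The models at $x_k$ are

$$m_k(d)=\|h(x_k)+\nabla h(x_k)^Td\|_1+\|\min(g(x_k)+\nabla g(x_k)^Td,0)\|_1,$$

$$\ell_k(d)=f(x_k)+\nabla f(x_k)^Td+\sigma m_k(d),\qquad q_k(d)=\ell_k(d)+\tfrac12d^TB_kd.$$

Let $\theta(x_k,\delta)$ and $\Psi_\sigma(x_k,\delta)$ be the largest decreases of $m_k$ and $\ell_k$, respectively, over $\|d\|_\infty\le\delta$. A point $x$ is critical for $v$ if $\theta(x,1)=0$. By *the box* we mean the set $\|d\|_\infty\le\Delta_k^{LP}$, and by *the LP* the minimization of $\ell_k$ over it.

**ALGORITHM 2.1: STEERED SLQP**

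Choose $x_0$, positive numbers $\sigma_{-1},\Delta_0,\Delta_0^{LP},\kappa_p$, constants $\xi_1,\xi_2,\xi_3,\eta,\tau\in(0,1)$, and $0<\rho_u\le\rho_s<1$, $0<\kappa_l\le\kappa_u<1$, $0<\delta_{\min}\le\delta_{\max}$. Iteration $k=0,1,\dots$ consists of the following steps.

1. Let $\delta_k$ be the point of $[\delta_{\min},\delta_{\max}]$ nearest to $\Delta^{LP}_k$. Solve the LP for $\sigma=\sigma_{k-1},10\sigma_{k-1},100\sigma_{k-1},\dots$ until its solution $d$ satisfies

   (S1) $m_k(d)=0$ if $m_k$ vanishes somewhere in the box,

   (S2) $v_k-m_k(d)\ge\xi_1\theta(x_k,\Delta_k^{LP})$,

   (S3) $\ell_k(0)-\ell_k(d)\ge\xi_2\sigma[v_k-m_k(d)]$,

   (S4) $\Psi_\sigma(x_k,\delta_k)\ge\xi_3\sigma\theta(x_k,\delta_k)$.

   Call the final pair $\sigma_k$, $d_k^{LP}$, and use $\sigma=\sigma_k$ below.

2. Let $\alpha_k$ be the largest $\alpha=\tau^i\min(1,\Delta_k/\|d_k^{LP}\|)$, $i=0,1,\dots$, such that
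$$q_k(0)-q_k(\alpha d_k^{LP})\ge\eta\,[\ell_k(0)-\ell_k(\alpha d_k^{LP})]. \tag{2.1}$$
The Cauchy step is $d_k^C=\alpha_kd_k^{LP}$. Select $d_k$ with $\|d_k\|\le\Delta_k$ and $q_k(d_k)\le q_k(d_k^C)$.

3. Put $\mathrm{pred}_k=q_k(0)-q_k(d_k)$ and $\rho_k=[\phi_{\sigma_k}(x_k)-\phi_{\sigma_k}(x_k+d_k)]/\mathrm{pred}_k$. If $\rho_k\ge\rho_u$, *accept* the step: $x_{k+1}=x_k+d_k$. Otherwise *reject* it: $x_{k+1}=x_k$.

4. Take $\Delta_{k+1}\ge\Delta_k$ if $\rho_k\ge\rho_s$, and $\kappa_l\|d_k\|\le\Delta_{k+1}\le\kappa_u\Delta_k$ if not.

5. After an acceptance take $\Delta^{LP}_{k+1}\ge\|d_k^C\|_\infty$, with $\Delta_{k+1}^{LP}\le\Delta_k^{LP}$ if $\alpha_k<1$. After a rejection take $\min(\kappa_p\|d_k\|_\infty,\Delta_k^{LP})\le\Delta^{LP}_{k+1}\le\Delta_k^{LP}$.

Step 1 terminates, since for large $\sigma$ every LP solution minimizes $m_k$ over the box. If the LP predicts no decrease, then $x_k$ is a KKT point or, by (S4), an infeasible critical point of $v$, and the algorithm stops.

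Steps 2–5 are those of [3, Algorithm 2.1]. If (S1)–(S3) are deleted, we obtain an instance of [3, Algorithm 4.1].

By the *SLIQUE radius rule* [2, 5] we mean the following instance of steps 4 and 5, with $\rho_u=\rho_s=10^{-8}$. After a rejection,

$$\Delta_{k+1}=\tfrac12\|d_k\|,\qquad\Delta^{LP}_{k+1}=\min\big(\max(\tfrac12\|d_k\|_\infty,\,0.1\Delta_k^{LP}),\ \Delta_k^{LP}\big). \tag{2.2}$$

After an acceptance,

$$\Delta_{k+1}=\max(\Delta_k,\ \gamma_k\|d_k\|), \tag{2.3}$$

$$\Delta^{LP}_{k+1}=\min\big(\max(1.2\|d_k\|_\infty,\,1.2\|d_k^C\|_\infty,\,0.1\Delta_k^{LP}),\ \gamma_k'\Delta_k^{LP}\big). \tag{2.4}$$

Here $\gamma_k$ is $7$ if $\rho_k\ge0.9$, is $2$ if $0.3\le\rho_k<0.9$, and is $1$ otherwise. The factor $\gamma'_k$ is $7$ if $\alpha_k=1$, and $1$ otherwise.

All results concern these rules in exact arithmetic. Tolerances, second-order corrections, and other safeguards of production codes are not modeled. We refer to three assumptions.

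**P1.** The functions $f,g,h$ have locally Lipschitz gradients on $\mathbb R^n$.

**P2.** There is $\beta>0$ with $\|B_k\|\le\beta$ for all $k$.

**P3.** The iterates are bounded, and both radii are at most some $\Delta_{\max}\ge1$.

## 3. Failure of convergence

Both examples satisfy P1–P3 and have a single constraint $g\ge0$. We write $z(d)=g(x_k)+\nabla g(x_k)^Td$. Our first lemma identifies the LP solutions. Derivatives in it are evaluated at $x_k$.

**LEMMA 3.1.** (a) *If $|\partial_if|>\sigma|\partial_ig|$, then every LP solution has $d_i=-\Delta_k^{LP}\operatorname{sign}\partial_if$.*

(b) *Let $\lambda>0$. Suppose that exactly one minimizer $\bar d$ of $(\nabla f-\lambda\nabla g)^Td$ over the box has $z(\bar d)=0$. Then any LP solution with $z\ge0$ equals $\bar d$. If $\sigma>\lambda$, then $\bar d$ is the only LP solution.*

*Proof.* In (a), $\ell_k$ is strictly monotone in $d_i$. For (b), suppose that $z(d)\ge0$ or $\sigma>\lambda$. Then $\ell_k(d)-f(x_k)\ge\nabla f^Td-\lambda z(d)$, with equality exactly when $z(d)=0$. The right side is minimized over the box at $\bar d$. □

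### 3.1. Convergence to a non-KKT point of a convex problem

Let $x=(u,s,t)$ and consider

$$\text{minimize}\ \ t-u-s\quad\text{subject to}\quad t-\tfrac14u^2-\tfrac12s^2\ge0. \tag{3.1}$$

The constraint gradient never vanishes, and the only KKT point is $(2,1,\frac32)$.

We take $d_k=d_k^C$, $\tau=\frac12$, and $\rho_u=\rho_s\le\frac15$. After a rejection we keep $\Delta_k^{LP}$ and set $\Delta_{k+1}=\frac12\|d_k\|$, which amounts to backtracking along the LP step. After an acceptance we set

$$\Delta_{k+1}^{LP}=\begin{cases}\|d_k\|_\infty&\text{if }\alpha_k<1,\\ 1&\text{if }\alpha_k=1,\end{cases}\qquad\Delta_{k+1}=\max(\Delta_k,2\Delta_{k+1}^{LP}). \tag{3.2}$$

Call this *Rule A*. It conforms to steps 4 and 5 when $\Delta_0^{LP}\le1$.

Let $L_0\le2^{-10}$ be a power of two, and put

$$L_{j+1}=\tfrac14L_j^2,\qquad U_j=L_j+2\sum_{i>j}L_i\in[L_j,\,1.001L_j].$$

The next lemma supplies the remaining data for the trajectory.

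**LEMMA 3.2.** *There are $a_j\in[1.22L_{j+1},1.23L_{j+1}]$ and $p_j\in[0.22L_{j+1},0.24L_{j+1}]$ such that, for all $j\ge0$,*

$$(1-L_{j+1})a_j^2=\tfrac12L_{j+1}^2+L_{j+1}U_{j+1}+2p_{j+1}a_{j+1},\qquad p_j=p_{j+1}+a_j-L_{j+1}. \tag{3.3}$$

*Proof.* If $0\le a_{j+1},p_{j+1}\le2L_{j+2}$, then the first equation gives $1.5\le a_j^2/L_{j+1}^2\le1.51$. Its positive root and the resulting $p_j$ lie in the stated intervals. Set $a_N=p_N=0$, solve backward, and take a diagonal subsequence as $N\to\infty$. □

Let $V_j=L_j(1+\frac12U_j)+p_ja_j$, and let $y_j$ be the point with $u=-U_j$, $s=p_j$, and $g(y_j)=-V_j$.

**THEOREM 3.3.** *Apply Algorithm 2.1 with Rule A to (3.1), with any $\sigma_{-1}>0$ and any matrices satisfying P2. Let $x_0=y_0$, $\Delta_0^{LP}=L_0$, and $\Delta_0=2$, where $L_0$ is sufficiently small in terms of $\beta$ and $\eta$. Then $\sigma_k\to\infty$, and $x_k$ converges to the origin, which is feasible and satisfies LICQ but is not a KKT point.*

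*Proof.* Suppose that $x_k=y_j$, $\Delta_k^{LP}=L_j$, and $\Delta_k\ge2L_j$. We show that the same situation recurs for $j+1$. Write $L=L_{j+1}$.

*The full step.* At $y_j$ we have $z(d)=-V_j+\frac12U_jd_u-p_jd_s+d_t$. This vanishes at the point $\bar d=(L_j,-a_j,L_j)$ of the box. Condition (S1) and Lemma 3.1(b), with $\lambda=1/p_j$, give $d_k^{LP}=\bar d$. Since $\bar d_s\ne L_j$, Lemma 3.1(a) gives

$$\sigma_k\ge1/p_j. \tag{3.4}$$

The linear decrease is $\sigma_kV_j-a_j$, where $\sigma_kV_j\ge16/L_j$. The quadratic term is $O(L_j^2)$, and $\|\bar d\|<\Delta_k$. Hence $\alpha_k=1$. The violation at $y'=y_j+\bar d$ is $v'=L+\frac12a_j^2$, so $\rho_k=1-O(L_j)$. The step is accepted, the LP radius becomes $1$, and $\Delta_{k+1}\ge2$.

*The backtracking steps.* The first two coordinates of $y'$ are $O(L)$. By Lemma 3.1(b) with $\lambda=1$, the LP solution at $y'$ is $d'=(1,1,\omega)$, with $\omega=O(L)$ and $z(d')=0$, for every $\sigma>1$.

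Put $E=v'+(2-\omega)/\sigma$, where $\sigma$ is the current penalty parameter. By (3.4), $L\le E\le1.49L$. Also $\sigma E\ge1$. For $0<\alpha\le1$ we have

$$v(y'+\alpha d')=(1-\alpha)v'+\tfrac34\alpha^2.$$

The decreases of the linear model, the quadratic model, and the penalty function are therefore

$$\alpha\sigma E,\qquad\alpha\sigma E\,(1+O(\alpha)),\qquad\alpha\sigma(E-\tfrac34\alpha).$$

Every trial with $\alpha\ge2L$ is rejected. The value $\alpha=L$ satisfies (2.1) and gives $\rho\ge\frac14-O(L)\ge\frac15$. Step 2 and the rejections run through the powers of two in decreasing order, so the accepted value is exactly $\alpha=L$.

The new point has $u=-U_j+L_j+L=-U_{j+1}$ and $s=p_j-a_j+L=p_{j+1}$. By (3.3), its violation is

$$(1-L)(L+\tfrac12a_j^2)+\tfrac34L^2=V_{j+1}.$$

It is therefore $y_{j+1}$, and (3.2) gives the required radii. Finally, $y_j$ and $y'$ tend to $0$, and (3.4) gives $\sigma_k\to\infty$. □

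### 3.2. Cycling with exact steps

The first example uses Cauchy steps and a special starting point. The second needs neither. *Rule B* takes $d_k$ to be the global minimizer of $q_k$ in the ball. It uses the SLIQUE radius rule with one change:

$$\Delta_{k+1}=\max(\Delta_k,\,7\|d_k\|,\,2)\quad\text{if }\rho_k\ge0.9. \tag{3.5}$$

A fixed lower bound on the radius after a good step is a common device; see, for example, [8]. We take $B_k=\operatorname{diag}(1,0)$, which will turn out to be the Hessian of the Lagrangian.

Let $x=(u,t)$. Choose $C^\infty$ functions $\psi$ and $W$ with

$$\psi(u)=u^2,\quad W(u)=\tfrac12(u-1)^2\quad(u\le\tfrac35),\qquad\quad\psi(u)=0,\quad W(u)=\tfrac12u^2-13\quad(u\ge\tfrac45).$$

Call a smooth pair $(f,g)$ *admissible* if $g=t-\psi(u)$ and $f=g+W(u)$ on the half-plane $u\le\frac35$ and on the line $u=1$.

By Dirichlet's approximation theorem, there is a sequence $\mathcal E$ of powers of ten, tending to zero, along which the distance from $\log_2\varepsilon$ to the integers tends to zero. The following lemma describes one half of the cycle.

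**LEMMA 3.4.** *For each sufficiently small $\varepsilon\in\mathcal E$ there are $b\in[7,8]$ and $\Lambda\in[11\varepsilon,12\varepsilon]$ with the following property. Suppose that Rule B is applied to an admissible pair and that*

$$x_k=A:=(-b\varepsilon,\ 2\varepsilon(1+b\varepsilon)),\qquad\sigma_{k-1}=1/\varepsilon,\qquad\Delta_k\ge2,\qquad3\varepsilon\le\Delta_k^{LP}\le\tfrac12.$$

*Then the algorithm reaches $(1,-\Lambda)$ with $\Delta^{LP}=\Lambda$, $\Delta\ge2$, and $\sigma$ unchanged. The iterates before it, beginning with $A$, are feasible and within $O(\varepsilon)$ of the origin.*

*Proof.* For now let $b\in[7,8]$ be arbitrary. All estimates are uniform in $b$ as $\varepsilon\to0$ in $\mathcal E$.

*The subproblems near the origin.* Consider a point with $-8\varepsilon\le u<0$ and $0\le g\le3\varepsilon$, and let $\sigma=1/\varepsilon$. Here $\nabla f=(-1-u,1)$ and $\nabla g=(-2u,1)$. An LP solution has $z\ge0$, since otherwise $d_t<\Delta^{LP}$ and raising $d_t$ reduces $\ell$. As $v=0$, conditions (S1)–(S4) hold, and $\sigma$ is not increased. The quadratic model is

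$$q(d)=\tfrac12(u+d_u-1)^2+z(d)+\sigma\max(0,-z(d)).$$

Its unique unconstrained minimizer $d^N$ has $d_u=1-u$ and $z=0$. This step has length $1+O(\varepsilon)$ and leads to $(1,2u-u^2)$. Its predicted and actual decreases are

$$\tfrac12+O(\varepsilon)\qquad\text{and}\qquad13-2|u|/\varepsilon+O(\varepsilon). \tag{3.6}$$

For $\Delta<\|d^N\|$, a minimizer in the ball lies on its boundary. It has $z\ge0$, for otherwise projection onto the half-plane $z\ge0$, which contains $0$, would keep it in the ball and reduce $q$.

On that half-plane $q(d)-q(0)$ equals $Q(d)=\nabla f^Td+\frac12d_u^2$. The minimizer of $Q$ over the ball is

$$d^Q=\Big(\frac{1+u}{1+\mu},\,-\frac1\mu\Big),\qquad\mu>0,\quad\|d^Q\|=\Delta,$$

so that $0<d^Q_u<-d^Q_t$. If $z(d^Q)>0$, the step is $d^Q$. If $z(d^Q)<0$, convexity shows that the step has $z=0$.

*The rejections at $A$.* Here $g=(2+o(1))\varepsilon$. The first trial step is $d^N$, which is rejected by (3.6) because $b\ge7$. While rejections continue, the radii are $2^{-i}\|d^N\|$, $i\ge1$. By the choice of $\mathcal E$, one of them is $\Delta_*=(2+o(1))\varepsilon$, with $i$ independent of $b$.

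Let $2\Delta_*\le\Delta\le\frac12\|d^N\|$. Then $z(d^Q)\le g-(1-16\varepsilon)\Delta/\sqrt2<0$, so the step has $z=0$. Consequently $|d_t|\le g+16\varepsilon\Delta\le(\frac12+o(1))\Delta$ and $|d_u|\ge0.8\Delta$. The trial point lies in $u\le\frac35$ and has violation $d_u^2$. The objective falls by at most $2\Delta$, whereas

$$\sigma d_u^2\ge0.64\,(4+o(1))\Delta>2\Delta.$$

All these steps are therefore rejected. The last has $d_t=-(2+o(1))\varepsilon$ and $\|d\|_\infty=(2\sqrt3+o(1))\varepsilon$.

From one rejected step to the next, $\|d\|_\infty$ is multiplied by a factor in $[2^{-3/2},2^{-1/2}]$. Induction using (2.2) shows that, after each rejection, the LP radius is the smaller of $\frac12\|d\|_\infty$ and its value on arrival at $A$. It is thus $(\sqrt3+o(1))\varepsilon$ when $\Delta=\Delta_*$.

*The short step.* For $\Delta=\Delta_*$ we have $d^Q=\sqrt2\,\varepsilon(1,-1)+o(\varepsilon)$ and $z(d^Q)=(2-\sqrt2+o(1))\varepsilon>0$. The step is $d^Q$. It leads to a feasible point $A'$ with first coordinate $u'=-(b-\sqrt2+o(1))\varepsilon$, and $\rho=1+o(1)$.

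On the whole box $z>0$, so the LP step is parallel to $(1,-1)$ and $\|d^C\|_\infty\le\Delta_*/\sqrt2\le\|d^Q\|_\infty$. Since $1.2\sqrt2<\sqrt3$, rule (2.4) gives the new LP radius $1.2\|d^Q\|_\infty$. Rule (3.5) gives $\Delta\ge2$.

*The long step.* At $A'$ the linear decrease is at least $(1+u')\Delta^{LP}$, while the quadratic term is at most $\frac12(\Delta^{LP})^2$. Hence $\alpha=1$. The trial step is $d^N$ and leads to $(1,-V)$, where

$$V=2|u'|+u'^2=(2b-2\sqrt2+o(1))\varepsilon.$$

If it is accepted, the LP radius is multiplied by $7$ and becomes

$$\Lambda=8.4\|d^Q\|_\infty=(8.4\sqrt2+o(1))\varepsilon.$$

Both $V$ and $\Lambda$ are continuous in $b$, and $14-2\sqrt2<8.4\sqrt2<16-2\sqrt2$. We may thus fix $b\in[7,8]$ so that $V=\Lambda$. Since $11<8.4\sqrt2<12$, the actual decrease in (3.6) exceeds $1$. The step is accepted with $\rho\ge0.9$. □

We now close the cycle by perturbing the problem near $(1,0)$.

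**THEOREM 3.5.** *For any values of the parameters not fixed by Rule B, there is a $C^\infty$ problem in two variables with one inequality constraint such that the following hold.*

(i) *The problem has a solution, and LICQ holds at every feasible point.*

(ii) *For $\sigma_{-1}=1$, $\Delta_0=2$, a suitable $\Delta_0^{LP}$, and all $x_0$ in a nonempty open set, Algorithm 2.1 with Rule B generates bounded iterates and radii, and $\sigma_k\to\infty$.*

(iii) *The cluster points of these runs are $(0,0)$ and $(1,0)$. Both are feasible, and neither is a KKT point.*

(iv) *At every iterate, $B_k$ is the Hessian of the Lagrangian formed with the optimal multiplier.*

*Proof.* Choose $\varepsilon_j\in\mathcal E$ with $\varepsilon_0$ sufficiently small and $\varepsilon_{j+1}\le\varepsilon_j^{j+2}$. Let $b_j,\Lambda_j,A_j$ be given by Lemma 3.4, and put $Y_j=(1,-\Lambda_j)$. Take a smooth $\chi:\mathbb R^2\to[0,1]$ that equals $1$ for $\|x\|\le\frac12$ and $0$ for $\|x\|\ge1$. Define

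$$\pi_j(x)=(u-1)\,\chi\big((x-Y_j)/\varepsilon_j\big),$$

$$g=t-\psi(u)+\sum_{j\ge0}2\varepsilon_{j+1}\pi_j,\qquad f=g+W(u)+\sum_{j\ge0}b_{j+1}\varepsilon_{j+1}\pi_j.$$

The derivatives of order $m$ of the $j$th terms are $O(\varepsilon_j^{j+2-m})$, so $f$ and $g$ are $C^\infty$. The pair is admissible. The supports of the $\pi_j$ are disjoint and consist of infeasible points. Hence $\partial_tg=\partial_tf=1$ on the feasible set, and $f=g+W$ is coercive there. This proves (i) and shows that the optimal multiplier is $1$.

Fix $j$, and write $\varepsilon=\varepsilon_{j+1}$, $b=b_{j+1}$, and $\Lambda=\Lambda_j$. The open set

$$X_j=\{x:\ \|x-Y_j\|<\varepsilon_j/2,\ \ |g(x)+\Lambda|<2\varepsilon\Lambda\}$$

contains $Y_j$, and on it

$$g=t+2\varepsilon(u-1),\qquad f=g+\tfrac12u^2+b\varepsilon(u-1)-13. \tag{3.7}$$

Suppose that $x_k\in X_j$, $\Delta_k^{LP}=\Lambda$, $\Delta_k\ge2$, and $\sigma_{k-1}$ is a power of ten below $1/\varepsilon$. The point $\bar d=(-(g(x_k)+\Lambda)/(2\varepsilon),\ \Lambda)$ lies in the box and has $z=0$. Put $\lambda=\partial_uf(x_k)/(2\varepsilon)$, which lies in $(0.4/\varepsilon,\,0.6/\varepsilon)$.

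For $\sigma\le0.1/\varepsilon$, Lemma 3.1(a) gives $d_u=-\Lambda$. Then $z<0$, and (S1) fails. For $\sigma=1/\varepsilon$, Lemma 3.1(b) gives the solution $\bar d$, which satisfies (S1) and (S2). Its linear decrease is $(\sigma-O(1))v_k$. Thus (S3) holds, and so does (S4), because $\Lambda\le\delta_{\min}$ and $\theta\le v_k$. Therefore $\sigma_k=1/\varepsilon$.

By (3.7), the unconstrained minimizer of $q_k$ has $u+d_u=-b\varepsilon$ and $z=0$. It has length less than $2$ and leads exactly to the feasible point $A_{j+1}$. The actual and predicted decreases are both $\sigma_kv_k+O(1)$, and $\sigma_kv_k\ge10/\varepsilon_j$. The step is accepted, with $\Delta_{k+1}\ge2$ and

$$\Delta_{k+1}^{LP}\in[0.1\Lambda,7\Lambda]\subset[3\varepsilon,\tfrac12].$$

Lemma 3.4 now carries the algorithm to $Y_{j+1}\in X_{j+1}$ with LP radius $\Lambda_{j+1}$. Induction from any $x_0\in X_0$, with $\Delta_0^{LP}=\Lambda_0$, proves (ii) and identifies the cluster points. At both we have $\nabla g=(0,1)$, whereas $\nabla f$ is $(-1,1)$ and $(1,1)$, respectively. This proves (iii). Finally, $\nabla^2(f-g)=\operatorname{diag}(1,0)$ near the origin and on each $X_j$, which proves (iv). □

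The steps in this example are also those that the equality-constrained quadratic phase of an SLQP method would compute. On $X_j$, both $d_k^{LP}$ and $d_k$ have $z=0$. Near the origin, the constraint is active in the LP unless $z>0$ at the corner $\Delta^{LP}(1,-1)$. That happens only at the short step, since $\Delta^{LP}\ge3\varepsilon$ at the rejected trials, and $\Delta^{LP}>1.6\varepsilon$ and $g<0.6\varepsilon$ at $A'$. The LP thus predicts the active set of $d_k$ at every iteration.

## 4. Convergence results for coupled radii

In section 3.1 the LP radius stays large while $\Delta$ shrinks. In section 3.2 it stays small while $\Delta$ grows. The following conditions exclude these two behaviors. In them, $\kappa_1\ge1$ and $\kappa_2\in(0,1)$ are constants.

**R1.** For all $k$, $\ \Delta_{k+1}^{LP}\le\max(\kappa_1\Delta_k,\ \kappa_1\Delta_{k+1},\ \kappa_2\Delta_k^{LP})$.

**R2.** For all $k$, $\ \Delta_{k+1}/\Delta_{k+1}^{LP}\le\max(\kappa_1,\ \Delta_k/\Delta_k^{LP})$, unless step $k$ is accepted and $d_k^C$ is interior to both trust regions.

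In Lemmas 4.1–4.4 we assume P1–P3 and $\sigma_k\to\infty$. The letters $c$ and $C$ denote positive constants, independent of $k$, that may change from line to line. After adding a constant to $f$ we have $1\le f(x_k)\le C$. Define

$$w_k=v_k+\frac{f(x_k)}{\sigma_k},\qquad D_k=\ell_k(0)-\ell_k(d_k^{LP}),\qquad e_k=\frac{D_k}{\sigma_k\Delta_k^{LP}}.$$

The scaled penalty value $w_k$ is a standard tool; see [4]. It is nonincreasing, and an accepted step reduces it by at least $\rho_u\mathrm{pred}_k/\sigma_k$. In particular, $v_k$ and $w_k$ have a common limit.

We begin by making the dependence on $\sigma_k$ explicit in the estimates of [3, section 3].

**LEMMA 4.1.** *Suppose that, for all large $k$,*

$$D_k\ge c\Delta_k^{LP}\qquad\text{and}\qquad\|d_k^{LP}\|_\infty\ge\min(\Delta_k^{LP},c). \tag{4.1}$$

*Then there is $c_0>0$ such that, with $r_k=\min(\Delta_k/\sqrt n,\Delta_k^{LP},c_0)$, the following hold for all large $k$.*

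(a) *$\|d_k^C\|_\infty\ge r_k$. If $d_k^C$ is interior to both trust regions, then $\|d_k^C\|_\infty\ge c_0$.*

(b) *$\mathrm{pred}_k\ge\eta\sigma_kr_ke_k$ and $1-\rho_k\le C\|d_k\|^2/(r_ke_k)$.*

(c) *$r_{k+1}\ge\min(r_k,c\sqrt{r_ke_k})\ge\min(r_k,c^2e_k)$. If $\rho_k\ge\rho_s$, then $r_{k+1}\ge r_k$.*

*Proof.* If step 2 backtracks, then (2.1) fails for $\alpha=\alpha_k/\tau\le1$. By the convexity of $\ell_k$,

$$\tfrac12\alpha^2\beta n\|d_k^{LP}\|_\infty\Delta_k^{LP}\ge(1-\eta)\alpha D_k,$$

and so $\|d_k^C\|_\infty\ge c$. If it does not backtrack, then $\|d_k^C\|=\Delta_k$ or $d_k^C=d_k^{LP}$. Together with (4.1), this proves (a).

Next, $\mathrm{pred}_k\ge\eta\alpha_kD_k$, and (a) gives $\alpha_k\ge r_k/\Delta_k^{LP}$. The actual and predicted decreases differ by at most $C\sigma_k\|d_k\|^2$. This proves (b).

If $\rho_k\ge\rho_s$, then (a) and steps 4 and 5 give $r_{k+1}\ge r_k$. Otherwise (b) gives $\|d_k\|^2\ge cr_ke_k$, while $\Delta_{k+1}\ge\kappa_l\|d_k\|$ and $\Delta_{k+1}^{LP}\ge\min(r_k,\kappa_p\|d_k\|_\infty)$. This proves (c). □

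The infeasible alternative in (C) needs no coupling.

**LEMMA 4.2.** *If $\lim v_k>0$, then some cluster point is an infeasible critical point of $v$.*

*Proof.* Otherwise, by continuity, $\theta(x_k,1)\ge c$ for large $k$. Then $\Psi_{\sigma_k}(x_k,1)\ge c\sigma_k$, and convexity gives $e_k\ge c$. If $d_k^{LP}$ is interior to the box, it minimizes $\ell_k$ globally, so that $D_k\ge c\sigma_k$. Since $\ell_k$ has Lipschitz constant $C\sigma_k$, we then have $\|d_k^{LP}\|_\infty\ge c$. Thus (4.1) holds.

By Lemma 4.1(c), $r_k$ is bounded away from zero, so infinitely many steps are accepted. By Lemma 4.1(b), each reduces $w_k$ by a fixed amount, which is impossible. □

It remains to exclude the following situation:

$$v_k\to0,\ \text{ and every cluster point satisfies MFCQ and is not a KKT point.} \tag{4.2}$$

Let $F_k=\{d:m_k(d)=0\}$. Part (c) of the next lemma adapts to small radii the usual argument that MFCQ bounds the penalty parameter [3, 4].

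**LEMMA 4.3.** *Suppose that (4.2) holds. There is $M>0$ such that the following hold for all large $k$.*

(a) *$\operatorname{dist}_\infty(d,F_k)\le Mm_k(d)$ whenever $\|d\|_\infty\le\Delta_{\max}$. In particular, an element $d_k^F$ of $F_k$ of least $\ell_\infty$-norm satisfies $\|d_k^F\|_\infty\le Mv_k$.*

(b) *Condition (4.1) holds, $e_k\ge c\,[\min(v_k/\Delta_k^{LP},1)+1/\sigma_k]$, and $e_k\ge cw_k$.*

(c) *The value $\sigma_{k-1}$ satisfies (S4). If $\|d_k^F\|_\infty\le\frac12\Delta_k^{LP}$, then $\sigma_k=\sigma_{k-1}$.*

*Proof.* At a cluster point, Farkas' lemma gives a descent direction for $f$ that is feasible for the linearized constraints. Add a small multiple of an MFCQ direction and rescale. At nearby points, correct the result using a bounded right inverse of $\nabla h^T$. Since the set of cluster points is compact, we obtain for large $k$ a vector $\hat d_k\in F_k$ with

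$$\|\hat d_k\|_\infty\le1,\qquad\nabla f(x_k)^T\hat d_k\le-c,\qquad g_i(x_k)+\nabla g_i(x_k)^T\hat d_k\ge c\quad\text{for all }i.$$

(a) Let $m=m_k(d)$. A correction of length at most $Cm$ makes $d$ satisfy the linearized equalities and leaves each linearized inequality at least $-Cm$. A convex combination with $\hat d_k$, giving it weight $Cm/(c+Cm)$, then lies in $F_k$. The total displacement is $O(m)$.

(b) We have $\ell_k(0)-\ell_k(\hat d_k)\ge c$ and, for any $\sigma$,

$$\ell_k(0)-\ell_k(d_k^F)\ge(\sigma-C)v_k. \tag{4.3}$$

Scaling these two vectors into the box gives $D_k\ge c\Delta_k^{LP}$ and $D_k\ge c\sigma_k\min(v_k,\Delta_k^{LP})$. The bounds on $e_k$ follow. If $d_k^{LP}$ is interior to the box, then $\ell_k(d_k^{LP})\le\ell_k(\hat d_k)$. This implies $\nabla f(x_k)^Td_k^{LP}\le-c$, and hence (4.1).

(c) Let $\sigma=\sigma_{k-1}$. Since $\|d_k^F\|_\infty\le\delta_{\min}$ for large $k$, (4.3) gives (S4). Now assume $\|d_k^F\|_\infty\le\frac12\Delta_k^{LP}$, and suppose that an LP solution $d$ has $m=m_k(d)>0$. Take $d'\in F_k$ with $\|d'-d\|_\infty\le Mm$, and put

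$$d''=(1-\mu)d'+\mu d_k^F,\qquad\mu=\frac{Mm}{Mm+\frac12\Delta_k^{LP}}.$$

Then $d''\in F_k$, $\|d''\|_\infty\le\Delta_k^{LP}$, and $\|d''-d\|_\infty\le4Mm$. Thus $\ell_k(d'')\le\ell_k(d)+(C-\sigma)m<\ell_k(d)$, a contradiction. So $m_k(d)=0$, which gives (S1) and (S2). Condition (S3) follows from (4.3). □

The next lemma is the main step. It shows that coupled radii cannot keep returning to the size of the violation. The proof works backward in time.

**LEMMA 4.4.** *If (4.2), R1, and R2 hold, then $v_k/r_k\to0$.*

*Proof.* In the exceptional case of R2, Lemma 4.1(a) gives $\Delta_{k+1}^{LP}\ge c_0$. Hence $\Delta_k/\Delta_k^{LP}$ is bounded, and

$$\|d_k\|\le\Delta_k\le Cr_k. \tag{4.4}$$

Lemmas 4.1(c) and 4.3(b) give, for large $k$,

$$r_{k+1}\ge\min(r_k,\,c\sqrt{r_kw_k}). \tag{4.5}$$

Since $w_k$ is nonincreasing, induction yields

$$r_k\ge cw_k\ge c/\sigma_k. \tag{4.6}$$

Fix $\gamma>0$, and suppose that $\mathcal K=\{k:v_{k+1}\ge\gamma r_{k+1}\}$ is infinite. All limits below are taken along $\mathcal K$, and constants may depend on $\gamma$.

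For $k\in\mathcal K$ we have $r_{k+1}\le w_{k+1}/\gamma$. By (4.5), $r_l\le\max(r_{l+1},Cr_{l+1}^2/w_l)$ for large $l$. Also $w_l\ge w_{k+1}$ for $l\le k$. Induction on $i$ therefore gives constants $C_i$ such that

$$r_{k-i}\le C_iw_{k+1}\quad\text{for each fixed }i\ge0\text{ and all large }k\in\mathcal K. \tag{4.7}$$

By (4.4), $\Delta_{k-i}\to0$ for each $i$. Applying R1 $N$ times gives

$$\Delta_k^{LP}\le\max\Big(\kappa_1\max_{0\le i\le N}\Delta_{k-i},\ \kappa_2^N\Delta_{\max}\Big).$$

As $N$ is arbitrary, $\Delta_k^{LP}\to0$.

By (4.7) and (4.6), $r_k\le Cw_{k+1}\le Cr_{k+1}\le Cv_{k+1}$. Since iteration $k$ does not increase $\phi_{\sigma_k}$,

$$v_{k+1}\le v_k+Cr_k/\sigma_k=v_k+o(v_{k+1}).$$

Therefore $v_k\ge cr_k$, and Lemma 4.3(b) gives $e_k/r_k\ge c/\Delta_k^{LP}\to\infty$.

By Lemma 4.1(b) and (4.4), $1-\rho_k\le Cr_k/e_k\to0$. For large $k\in\mathcal K$, the step is thus accepted and $r_{k+1}\ge r_k$. Moreover, by (4.6),

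$$v_k-v_{k+1}\ge\rho_u\eta\,r_ke_k-\frac{Cr_k}{\sigma_k}\ge r_k^2\Big(\rho_u\eta\,\frac{e_k}{r_k}-C\Big)>0.$$

Hence $v_k\ge v_{k+1}\ge\gamma r_{k+1}\ge\gamma r_k$, which means that $k-1\in\mathcal K$.

We have found $k_1$ such that every $k\in\mathcal K$ with $k\ge k_1$ satisfies $k-1\in\mathcal K$ and $r_{k+1}\ge r_k$. Being infinite, $\mathcal K$ contains every $k\ge k_1$. Then $v_{k+1}\ge\gamma r_{k_1}>0$ for all such $k$, contrary to (4.2). □

We can now state the convergence result.

**THEOREM 4.5.** *Suppose that a run of Algorithm 2.1 satisfies P1–P3, R1, and R2, and that $\sigma_k\to\infty$. Then (C) holds. The statement becomes false if either R1 or R2 is omitted.*

*Proof.* By Lemma 4.2, it suffices to exclude (4.2). Under (4.2), Lemma 4.4 gives $\|d_k^F\|_\infty\le Mv_k\le\frac12\Delta_k^{LP}$ for large $k$. By Lemma 4.3(c), $\sigma_k$ is eventually constant, a contradiction.

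Rule B satisfies R1, by (2.2) and (2.4), so Theorem 3.5 shows that R2 is needed.

Rule A satisfies R2 with $\kappa_1=2$. Indeed, a rejection reduces $\Delta/\Delta^{LP}$. If an accepted Cauchy step lies on either boundary, then $\Delta_{k+1}^{LP}\ge\min(\Delta_k/\sqrt3,\Delta_k^{LP})$, and (3.2) gives R2. So Theorem 3.3 shows that R1 is needed. □

**COROLLARY 4.6.** *Suppose that Algorithm 2.1 uses the SLIQUE radius rule, that P1 and P2 hold, that the iterates are bounded, and that $\sigma_k\to\infty$. Then (C) holds.*

*Proof.* Take $\kappa_1=7\sqrt n$ and $\kappa_2=0.1$. Condition R1 is immediate. Accepted steps are bounded, so (2.3) and R1 give P3. For R2 there are three cases.

- After a rejection, $\Delta_{k+1}=\frac12\|d_k\|$ and $\Delta_{k+1}^{LP}\ge\min(\frac12\|d_k\|_\infty,\Delta_k^{LP})$.
- After an acceptance with $\|d_k^C\|=\Delta_k$, we have $\Delta_{k+1}\le7\Delta_k$ and $\Delta_{k+1}^{LP}\ge\Delta_k/\sqrt n$.
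- After an acceptance with $\|d_k^C\|_\infty=\Delta_k^{LP}$, we have $\alpha_k=1$. Then $\Delta_{k+1}^{LP}\ge\max(\Delta_k^{LP},\min(\|d_k\|_\infty,7\Delta_k^{LP}))$, while $\Delta_{k+1}\le\max(\Delta_k,7\|d_k\|)$.

In each case R2 follows from $\|d_k\|\le\min(\Delta_k,\sqrt n\|d_k\|_\infty)$. □

One may instead keep the freedom in steps 4 and 5 and weaken (S1). We borrow the idea, familiar from the Byrd–Omojokun method [13], of seeking feasibility in a smaller region.

**PROPOSITION 4.7.** *Suppose that (S1) is imposed only when $m_k$ vanishes at some $d$ with $\|d\|_\infty\le\frac12\Delta_k^{LP}$. If P1–P3 hold and $\sigma_k\to\infty$, then (C) holds.*

*Proof.* Lemmas 4.1–4.3 are unaffected. Assume (4.2), and let $k$ be large. We claim that $\sigma_k=\sigma_{k-1}$, which gives a contradiction. By Lemma 4.3(c), we need only verify (S2) and (S3) when $\|d_k^F\|_\infty>\frac12\Delta_k^{LP}$.

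In that case $v_k>\Delta_k^{LP}/(2M)$, and scaling $d_k^F$ into the box gives $\theta(x_k,\Delta_k^{LP})\ge\Delta_k^{LP}/(2M)$. An LP solution $d$ for $\sigma=\sigma_{k-1}$ satisfies

$$v_k-m_k(d)\ge\theta(x_k,\Delta_k^{LP})-C\Delta_k^{LP}/\sigma,\qquad\ell_k(0)-\ell_k(d)\ge\sigma[v_k-m_k(d)]-C\Delta_k^{LP}.$$

Both conditions follow, since $\sigma$ is large. □

## 5. A lower bound on the number of iterations

We return to the unmodified Algorithm 2.1. Coupling prevents the event of section 1.1 from recurring indefinitely, but a single occurrence is enough to rule out a uniform iteration bound.

Choose a convex $C^\infty$ function $\psi$ with $\psi(s)=0$ for $s\le3$, $\psi''\ge\frac12$ on $[4,5]$, and $0\le\psi'\le1$. With $x=(s,t,y)$, consider

$$\begin{aligned}\text{minimize}\quad&\sqrt{1+(s-6)^2}+\tfrac12\sqrt{1+(t-1)^2}\\ \text{subject to}\quad&h=y-\psi(s)=0,\qquad g=t+\sqrt{1+s^2}-1\ge0.\end{aligned} \tag{5.1}$$

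The constraint gradients are uniformly linearly independent on $\mathbb R^3$. The only KKT point is $x_*=(6,1,\psi(6))$.

**THEOREM 5.1.** *Fix the parameters of Algorithm 2.1, constants $\beta>0$ and $\Delta_{\max}\ge2$, and the initial values $\sigma_{-1}=1$, $\Delta_0=2$, $\Delta_0^{LP}=1$. There is $c>0$ such that, for every sufficiently large $N$, some open set $X\subset[-2,2]^3$ of volume at least $cN^{-4}$ has the following property.*

*Consider any run on (5.1) that starts in $X$ and satisfies P2. Suppose that either $\Delta_k\le\Delta_{\max}$ for all $k$, or every $B_k$ is positive semidefinite. Then*

$$\|x_k-x_*\|\ge1\qquad\text{and}\qquad\Psi_{\sigma_k}(x_k,1)>\tfrac15\qquad\text{for all }k\le N.$$

*Proof.* For small $p>0$ let

$$X=\{x:\ -2p<s<-p,\ \ |g(x)+1|<p/2,\ \ |y|<\tfrac12\}.$$

This set has volume $p^2$. The constants below are independent of $p$ and of the run.

*The first iteration.* At $x_0\in X$ we have $\partial_sg=-\zeta$, with $p/2<\zeta<2p$, and $\partial_sh=0$. The vector $(-1,1,-y_0)$ lies in the box and satisfies the linearized constraints. If $\sigma\le1/(4p)$, then $\ell_0$ is strictly decreasing in $d_s$. An LP solution then has $d_s=1$ and violates the linearized inequality. Thus (S1) forces $\sigma_0>1/(4p)$.

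Since $v_0\ge\frac12$, the linear decrease $\sigma_0v_0+O(1)$ is large. Also $\|d_0^{LP}\|<\Delta_0$, so $\alpha_0=1$. The inequality $q_0(d_0)\le q_0(d_0^{LP})$ now gives $\sigma_0m_0(d_0)\le C$.

The function $h$ is affine on the trust region and $g$ is convex, so $v(x_0+d_0)\le m_0(d_0)$. Both the actual and the predicted decrease are $\sigma_0v_0+O(1)$, and the step is accepted. We obtain $s_1\le2$ and $\phi_{\sigma_0}(x_1)\le C$. As $f\ge1$, the sequence $w_k=v_k+f(x_k)/\sigma_k$ is nonincreasing, and

$$v_k\le w_k\le Cp\qquad(k\ge1).$$

*Later iterations.* Let step $k\ge1$ be accepted. From $\mathrm{pred}_k>0$ we get

$$m_k(d_k)\le v_k+\big(C\|d_k\|-\tfrac12d_k^TB_kd_k\big)/\sigma_k.$$

If $\Delta_k\le\Delta_{\max}$, the right side is at most $Cp$. The same is true if $B_k$ is positive semidefinite, because $\|x\|\le C(f(x)+v(x))$ implies $\|d_k\|\le C\sigma_kw_k$. Consequently

$$\int_{s_k}^{s_{k+1}}(s_{k+1}-s)\,\psi''(s)\,ds=h(x_k)+\nabla h(x_k)^Td_k-h(x_{k+1})\le m_k(d_k)+v_{k+1}\le Cp.$$

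If $s_{k+1}>s_k$ and $[s_k,s_{k+1}]\cap[4,5]$ has length $l$, the integral is at least $l^2/4$. Each step therefore advances at most $C\sqrt p$ through $[4,5]$, and $s_k\le5$ for all $k\le c/\sqrt p$.

At a point with $s\le5$, the vector $d=(1,-\partial_sg,\psi'(s))$ has $\|d\|_\infty=1$ and leaves both linearized constraints unchanged. It satisfies $\nabla f^Td\le-1/\sqrt2+\frac12<-\frac15$. Taking $p=(c/N)^2$ completes the proof. □

The growth of $\sigma$ here is due to the additional steering conditions. On (5.1) the linearized constraints can always be satisfied by a step with $\|d\|_\infty\le v$, and $\|\nabla f\|_1\le\frac32$. Treating the cases $v\le\delta$ and $v>\delta$ separately gives $\Psi_\sigma(x,\delta)\ge(\sigma-\frac32)\theta(x,\delta)$. With (S4) alone, as in [3], we would therefore have $\sigma_k\le15/(1-\xi_3)$ from every starting point.

## 6. Conclusions and perspectives

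The unbounded-penalty theorem of [3] does not extend to the steering rules in the generality in which it was proved. It does extend to the SLIQUE radius rule, because that rule ties the two radii together in both directions. Updates that are harmless for a fixed penalty parameter, such as a lower bound on $\Delta$ after good steps, can destroy the conclusion. Testing for linearized feasibility in a box of half the radius restores it for all bounded radius updates allowed by the framework.

The examples are worst-case constructions. The first uses a special starting point, and the second a specially designed problem and a small open set. They do not show that failure is frequent in practice. Our convergence proof also relies on bounded matrices $B_k$. We do not know whether Corollary 4.6 remains true when $\|B_k\|$ may grow in proportion to $\sigma_k$.
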